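# A Short Proof of the Stratified Empirical Bernstein Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the stratified empirical Bernstein bound of Burgess and Chapman, for strata sampled with or without replacement. An elementary inequality for the logarithm compares the error directly with the sampled squares, so the population variances never have to be estimated. The proof also reduces the constant $4/17$ in the bound to $1/8$, and its leading factor $\log(6/p)$ to $\log(3/p)$.

**KEYWORDS**

Concentration Inequality; Empirical Bernstein Bound; Stratified Random Sampling; Self-Normalization

## 1. Introduction

In stratified sampling, a population is split into groups, each group is sampled separately, and the sample means are combined with fixed weights. Suppose that three suppliers provide 20%, 30% and 50% of a stock of parts, and that inspection finds defect rates of 5%, 2% and 1%. The estimated defect rate of the stock is then 2.1%. One would like an error bound for this figure that can be computed from the sample.

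Burgess and Chapman [1, Theorem 4.5] proved such a bound, which they call the *stratified empirical Bernstein bound* (SEBB). They first bound the error in terms of the unknown stratum variances, and then bound those variances in terms of the sample variances. Each stage needs its own estimate of a moment generating function.

This paper replaces both stages by one application of Markov's inequality to a product of linear factors. The resulting bound has a free parameter, which must be chosen before sampling. The sample variances lie in a known range, and it is enough to tune the parameter to the midpoint of that range.

Section 2 describes earlier work and Section 3 proves three elementary lemmas. Section 4 derives the bound. Section 5 compares the two proofs, Section 6 treats vector data, and Section 7 concludes.

## 2. Background

Hoeffding's inequality [2] controls a sample mean using only the width of the data, whether sampling is with or without replacement. Empirical Bernstein bounds also use the sample variance. Those of Audibert, Munos and Szepesvári [3], Maurer and Pontil [4], and Bardenet and Maillard [5] combine a known-variance inequality with a confidence bound for the variance. Burgess and Chapman carried this approach over to stratified sampling and applied it to Shapley values [1,6]. Theirs is the only proof of the SEBB that we know of.

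A second approach, *self-normalization*, puts the sampled squares into the exponent. Our Lemma 3.1 is a form of the inequality used for this purpose by Fan, Grama and Liu [7, Corollary 2.3]. That inequality underlies the bounds of Howard et al. [8] and of Waudby-Smith and Ramdas [9,10]. Products of linear factors are the basic tool of the betting method [10], and Spertus and Stark [11] multiply such statistics across strata.

The arguments closest to ours are those of Mhammedi, Grünwald and Guedj [12, Appendix G] and Freidling [13, Theorem 3.3 and Proposition 3.4]. Both obtain sample-variance bounds for independent data by self-normalization, and [12] also uses Hoeffding's inequality as an auxiliary step. Both handle the free parameter with a grid of values. For stratified designs, [13] returns to the two-stage approach.

None of our three lemmas is new. Our contribution is to observe that the SEBB follows from a single deterministic value of the parameter, and that Maclaurin's inequality makes the same argument work without replacement.

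## 3. Preliminaries

### 3.1. Fundamental results

The first lemma places a parabola below a logarithm.

**Lemma 3.1** (Logarithm Bound)**.** *For $c,r>0$ and $y\ge -c$:*

$$y-\frac{y^2}{2r}\le (c+r)\log\left(1+\frac{y}{c+r}\right).$$

*Proof.* The right side minus the left side vanishes at $y=0$. Its derivative is

$$\frac yr-\frac{y}{c+r+y}=\frac{y(c+y)}{r(c+r+y)},$$

which is nonpositive on $[-c,0]$ and nonnegative on $[0,\infty)$. □

The second lemma is the only place where the two modes of sampling are distinguished.

**Lemma 3.2** (Maclaurin's Inequality)**.** *Let $Z_1,\dots,Z_m$ be drawn uniformly, with or without replacement, from $N$ nonnegative numbers with mean $z$. Then:*

$$\mathbb E[Z_1\cdots Z_m]\le z^m.$$

*Proof.* With replacement there is equality. Without replacement, continue drawing until all $N$ numbers have appeared. Write $P_k=Z_1\cdots Z_k$, with $P_0=1$, and fix $k<m$. For $j>k$, symmetry gives $\mathbb E[P_kZ_j]=\mathbb E[P_{k+1}]$. For $j\le k$, exchanging draws $j$ and $k+1$ gives

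$$\mathbb E[P_kZ_j]-\mathbb E[P_{k+1}]=\frac12\,\mathbb E\Big[(Z_j-Z_{k+1})^2\prod_{h\le k,\ h\ne j}Z_h\Big]\ge0.$$

Averaging over $j=1,\dots,N$ yields $z\,\mathbb E[P_k]\ge\mathbb E[P_{k+1}]$, and the result follows by induction. □

### 3.2. A bound on sample means

Any distribution on an interval of width $D$ has variance at most $D^2/4$, since the variance is at most the mean squared distance from the midpoint. We use this fact here and again in Section 4.

**Lemma 3.3** (Hoeffding's Inequality [2])**.** *Let $\chi$ be the average of $m$ values drawn uniformly, with or without replacement, from a finite population that has mean $\mu$ and lies in an interval of width $D>0$. Then for $\ell>0$:*

$$\mathbb P\left((\chi-\mu)^2\ge\frac{\ell D^2}{2m}\right)\le2e^{-\ell}.$$

*Proof.* For a single draw $X$, let $K(s)=\log\mathbb E[e^{s(X-\mu)}]$. Then $K(0)=K'(0)=0$, and $K''(s)$ is the variance of the population reweighted in proportion to $e^{sx}$. Hence $K''\le D^2/4$ and $K(s)\le s^2D^2/8$. Lemma 3.2 now gives $\mathbb E[e^{sm(\chi-\mu)}]\le e^{ms^2D^2/8}$. For $t>0$, Markov's inequality with $s=\pm4t/D^2$ gives $\mathbb P(|\chi-\mu|\ge t)\le2e^{-2mt^2/D^2}$. Take $t^2=\ell D^2/(2m)$. □

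## 4. The Stratified Empirical Bernstein Bound

We work in the setting of [1].

**Definition 4.1** (Problem context)**.** There are $n$ finite strata. Stratum $i$ has mean $\mu_i$ and weight $\tau_i>0$, and its values lie in an interval of width $D_i>0$. A fixed number $m_i\ge1$ of values $X_{i,1},\dots,X_{i,m_i}$ is drawn uniformly from it, either with or without replacement. The mode may vary between strata, and different strata are sampled independently. The sample means, the biased sample variances and the total error are

$$\chi_i=\frac1{m_i}\sum_jX_{i,j},\qquad \hat\sigma_i^2=\frac1{m_i}\sum_j(X_{i,j}-\chi_i)^2,\qquad S=\sum_i\tau_i(\chi_i-\mu_i).$$

Fix $p\in(0,1)$.

Strata of width zero may be added to this setting, since they leave $S$ unchanged and can only enlarge the bounds below.

### 4.1. Bound derivation

The derivation consists of two theorems:

1. Theorem 4.2 bounds the error in terms of the sample variances.
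2. Theorem 4.3 weakens that bound to the form stated in [1].

**Theorem 4.2** (Midpoint Bound)**.** *In the context of Definition 4.1, let $L=\log(3/p)$, $\ell=\log(6n/p)$ and*

$$c=\max_i\frac{\tau_iD_i}{m_i},\qquad R=\sum_i\frac{\tau_i^2D_i^2}{m_i},\qquad G=2\sum_i\frac{\tau_i^2\hat\sigma_i^2}{m_i}+\ell\sum_i\frac{\tau_i^2D_i^2}{m_i^2}.$$

*Then:*

$$\mathbb P\left(|S|\ge cL+\sqrt{L\,(G+R/16)}\right)\le p.\tag{1}$$

*Proof.* Put $Y_{i,j}=\tau_i(X_{i,j}-\mu_i)/m_i$. These variables have mean zero, satisfy $|Y_{i,j}|\le c$, and sum to $S$. The sum of their squares is

$$Q=\sum_{i,j}Y_{i,j}^2=\sum_i\frac{\tau_i^2}{m_i}\left(\hat\sigma_i^2+(\chi_i-\mu_i)^2\right).$$

Applying Lemma 3.3 to each stratum shows that $Q\le G/2$, except with probability at most $2ne^{-\ell}=p/3$.

Fix a constant $r>0$. For either sign, Lemma 3.1, independence between strata, and Lemma 3.2 give

$$\mathbb E\left[\exp\left(\frac{\pm S-Q/(2r)}{c+r}\right)\right]\le\prod_i\mathbb E\left[\prod_j\left(1\pm\frac{Y_{i,j}}{c+r}\right)\right]\le1.\tag{2}$$

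By Markov's inequality, $|S|<(c+r)L+Q/(2r)$, except with probability at most $2e^{-L}=2p/3$. Therefore, with probability at least $1-p$,

$$|S|<cL+rL+\frac{G}{4r}.\tag{3}$$

It remains to choose $r$. Since $0\le\hat\sigma_i^2\le D_i^2/4$, the variable $G$ always lies within $R/4$ of the constant

$$g=\frac R4+\ell\sum_i\frac{\tau_i^2D_i^2}{m_i^2}\ \ge\ \frac R4.$$

Take $r=\sqrt{g/(4L)}$, which does not depend on the sample. Then

$$\frac1L\left(rL+\frac G{4r}\right)^2=\frac{(g+G)^2}{4g}=G+\frac{(G-g)^2}{4g}\le G+\frac R{16}.\tag{4}$$

Substituting (4) into (3) proves (1). □

The next statement is Theorem 4.5 of [1]. We have written out its coefficients $\Omega_{m_i}^{n_i}=\Psi_{m_i}^{n_i}=1/m_i$. Where [1] has $(m_i-1)/m_i$ times the unbiased sample variance, we write the equal quantity $\hat\sigma_i^2$.

**Theorem 4.3** (SEBB)**.** *In the context of Definition 4.1:*

$$\mathbb P\left(\frac{\left|\sum_i\tau_i(\chi_i-\mu_i)\right|}{\sqrt{\log(6/p)}}\ge\sqrt{\alpha+\left(\sqrt\beta+\sqrt\gamma\right)^2}\right)\le p,\tag{5}$$

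*where:*

$$\begin{aligned}
\alpha&=\frac4{17}\sum_i\frac{\tau_i^2D_i^2}{m_i},\\
\beta&=\log(3/p)\max_i\frac{\tau_i^2D_i^2}{m_i^2},\\
\gamma&=2\sum_i\frac{\tau_i^2\hat\sigma_i^2}{m_i}+\log(6n/p)\sum_i\frac{\tau_i^2D_i^2}{m_i^2}+\beta.
\end{aligned}$$

*Moreover, (5) remains true with $1/8$ in place of $4/17$ and with $\sqrt{\log(3/p)}$ as the denominator.*

*Proof.* Here $\alpha=4R/17$, $\beta=Lc^2$ and $\gamma=G+\beta$. By Theorem 4.2, with probability at least $1-p$,

$$\begin{aligned}
\frac{S^2}{L}&<\left(\sqrt\beta+\sqrt{G+R/16}\right)^2\\
&\le\beta+G+\frac R{16}+2\sqrt{\beta G}+2\sqrt{\beta R/16}\\
&\le\frac R8+\left(\sqrt\beta+\sqrt\gamma\right)^2.
\end{aligned}$$

The last step uses $2\sqrt{\beta R/16}\le\beta+R/16$ and $\sqrt{\beta G}\le\sqrt{\beta\gamma}$. This is the sharper statement. It implies (5), because $1/8<4/17$ and $L<\log(6/p)$. □

## 5. Discussion

The proof in [1] joins three tail bounds. We keep only the easiest, Hoeffding's inequality for the individual stratum means (Theorem 4.4 there), together with the identity that splits a mean square into a variance and a squared bias. The following parts of [1], given with their numbers in that paper, are no longer needed:

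- **The known-variance bound** (Lemma 3.5 and Theorem 4.2). This uses an optimized parabola fit, a monotonicity claim, and a two-parameter inequality with constant $1/17$ that is stated without proof.
- **The concentration bound for the sampled squares** (Lemma 3.6 and Theorem 4.3). This uses a second parabola fit and a further logarithmic inequality.
- **The elimination of the unknown variances** (proof of Theorem 4.5). This uses auxiliary weights and the solution of a quadratic inequality.
- **Hoeffding's convex comparison of the two modes of sampling** (Lemma 3.8). This is quoted without proof.

They are replaced by one derivative, Maclaurin's inequality and the algebra of Section 4. The proof also needs none of the parameter grids, mixtures or martingales found in [8–13]. Equation (4) explains why: using one parameter for every possible sample costs at most $R/16$, and the term $\alpha$ in the SEBB more than covers this cost.

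Two points of scope should be noted. First, the sample sizes are fixed in advance, as they are in the proof in [1].

Second, [1] remarks that for sampling without replacement the coefficients $1/m_i$ can be exchanged for finite-population coefficients, such as $\bar\Psi=\sum_{k=m}^{N-1}N/(k^2(k+1))$ for a stratum of size $N$. That variant is not part of Theorem 4.5 of [1], and the lemma behind it is expressly placed outside that paper's main results. We make no claim about the variant.

The exchange would in fact need a separate argument. For one stratum of width $1$ and variance $\sigma^2$, it would turn Theorem 4.3 of [1] into

$$\mathbb P\left(\sigma^2-\hat\sigma^2-(\chi-\mu)^2\ge\sqrt{2\log(1/y)\,\sigma^2\bar\Psi}\right)\le y.$$

Draw 99 values without replacement from 99 zeros and a single one, and take $y=0.001$. Then $\sigma^2=0.0099$ and $\bar\Psi=99^{-2}$, so the threshold is below $0.004$. With probability $0.01$ the sample contains only zeros, and then $\sigma^2-\hat\sigma^2-(\chi-\mu)^2=0.0098$. This intermediate inequality is therefore false after the exchange.

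## 6. Multidimensional Extension

The vector form of the SEBB [1, Theorem 8.1] follows by the same union bound as in [1], and it inherits the smaller constants.

**Theorem 6.1** (Vector Bound)**.** *Suppose the data are vectors in $\mathbb R^M$ and each coordinate satisfies Definition 4.1. Let $S_k,R_k,\beta_k,\gamma_k$ be the quantities of Section 4 for coordinate $k$. Then:*

$$\mathbb P\left(\sum_{k=1}^MS_k^2\ge\log(3/p)\sum_{k=1}^M\left(\frac{R_k}8+\left(\sqrt{\beta_k}+\sqrt{\gamma_k}\right)^2\right)\right)\le Mp.$$

*Proof.* If the inequality between the sums holds, then the corresponding inequality holds in at least one coordinate. By Theorem 4.3, each of these $M$ events has probability at most $p$. □

## 7. Conclusions and Future Work

The SEBB, with smaller constants, follows from the product estimate (2), Hoeffding's inequality and one choice of parameter. A natural next question is whether an equally short argument gives a bound with a finite-population correction, in which a stratum's contribution vanishes once it has been sampled completely.
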